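# When do patient agents cascade? A sharp threshold for social learning via actions in bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

I study cascade equilibria in Narayanan's (2022) bandit game with private payoffs and public actions. I require beliefs to be *reasonable* in the sense of Renault, Solan and Vieille (2025): a safe action always reveals that the agent has had no success. For any $n\ge2$ agents with commonly known priors and a fixed success probability $\pi$, I determine, up to boundary cases, when such equilibria exist as the discount factor $\delta$ tends to one. If $(1-\pi)+\dots+(1-\pi)^n>1$, there are none, whatever the priors. If the sum is below one, they exist on an explicit set of parameters that is periodic in $\log(1-\delta)$. In each of them, the total exploration of the group is within one draw of what its most optimistic member would do alone. For an open set of priors, they exist and she is the last to stop in none of them.

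## 1 Introduction

A firm that keeps investing in a new technology tells its rivals that the technology may be working. Narayanan (2022) studies the simplest outcome of such learning, which he calls a cascade. Each agent explores until a deadline and stops unless she has succeeded. Anyone who continues past her deadline is imitated by all. He gives a sufficient condition for existence near a common prior, and leaves open whether cascades exist for a significant proportion of priors.

In his construction, an agent who has been convinced stays convinced, even if the agent who convinced her later takes the safe action. But a successful agent has no reason ever to take that action. I ask how far his results extend if safe actions are always believed, and I answer the question for patient agents. Randomization off the equilibrium path is unrestricted.

The obstacle is a bluff. The last explorer can continue for one extra period, let everybody imitate her, and then stop. She pays for one draw and learns the results of $n$. Her last scheduled draw must be worth its cost, while these $n$ further draws must not be. Each failure multiplies the value of the next draw by $1-\pi$, so in the patient limit the two requirements are compatible only if
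$$S:=(1-\pi)+(1-\pi)^2+\dots+(1-\pi)^n\le1 .$$
For two agents this means $\pi\ge(3-\sqrt5)/2$. The threshold rises to $1/2$ as $n$ grows.

Most of the work lies in showing that this is the only obstacle. If some agent satisfies both requirements with slack at the optimist's single-agent stopping point, then, boundary cases aside, there is a cascade equilibrium in which she stops last. The others can be much more pessimistic than she is, or somewhat more optimistic. This gives an exact formula for how often cascades exist. It also gives counterexamples to Narayanan's Propositions 3 and 4, on the order of the deadlines and their response to the priors.

**Background and related literature**: Bolton and Harris (1999) and Keller, Rady and Cripps (2005) study exploration with public payoffs. Rosenberg, Solan and Vieille (2007) make payoffs private and stopping irreversible. Heidhues, Rady and Strack (2015) show that with public payoffs in discrete time, exploration ends at the single-agent cutoff. With private payoffs they allow cheap talk.

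The closest work is Renault, Solan and Vieille (2025), whose game has two players who alternate and share a prior. They introduce reasonable beliefs, bound the amount of exploration in pure equilibria, and show that pure reasonable equilibria may fail to exist. I owe to them the refinement and the idea of bluffing to induce exploration. The two deviations in my Proposition 1 are counterparts of their two thought experiments. The bound on total exploration from below, and the dominance bound used in Lemma 1, also have counterparts there.

What I add is an asymptotically exact existence criterion for any number of agents and heterogeneous priors. Its necessary half holds against all mixed continuation equilibria, and its sufficient half is an equilibrium construction. The construction uses player-specific punishments, an idea from Abreu (1988).

## 2 Model

There are $n\ge2$ agents, a state $\theta\in\{0,1\}$ and a common discount factor $\delta$. In each period the agents simultaneously *draw* (take the risky action) or *wait* (take the safe action). Waiting pays $0$. If $\theta=1$, draws are independent, and each is a success paying $X_h>0$ with probability $\pi\in(0,1)$. Every other draw pays $X_l<0$. Let $E_1=\pi X_h+(1-\pi)X_l>0$ and $E_0=-X_l$. Actions are public and payoffs are private. The priors $p_1\ge\dots\ge p_n$ on $\theta=1$ are commonly known. Write
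$$b=1-\pi,\qquad \varepsilon=1-\delta,\qquad \ell_i=\frac{p_iE_1}{(1-p_i)E_0}.$$

Throughout, $n$, $\pi$ and the payoffs are fixed, and the priors lie in a fixed compact subset of $(0,1)$. The symbols $o$, $O$ and $\Theta$ refer to $\delta\to1$, uniformly over this set.

An agent who is certain that $\theta=1$ draws forever. So a strategy is described by the probability $q_i(h)$ that an unsuccessful agent $i$ draws at the public history $h$. Let $T_j$ be the number of draws by $j$ in $h$, and let $T=\sum_jT_j$ be the *total*.

Given $\theta=1$, the agents' private histories are believed to be independent. Let $1/u_j(h)$ be the probability, given $\theta=1$, that $j$ has had no success. Beliefs are *reasonable* if $u_j$ starts at $1$ and is updated at every history by
$$u_j'=\begin{cases}1&\text{if $j$ waits,}\\[2pt] \big(1+(u_j-1)/q_j\big)/b&\text{if $j$ draws.}\end{cases}\tag{1}$$
Here $0/0=0$ and $c/0=\infty$ for $c>0$. This is Bayes' rule, extended so that waiting is always believed and the first draw after waiting signals nothing about earlier results. With $\Lambda_j=b^{T_j}u_j$, the odds of an unsuccessful agent $i$, multiplied by $E_1/E_0$, are
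$$y_i=\ell_i\,b^{T}\prod_{j\ne i}u_j=\ell_i\,b^{T_i}\prod_{j\ne i}\Lambda_j .\tag{2}$$

**Definition 1.** A *reasonable equilibrium* is a strategy profile that is sequentially rational under these beliefs. It is a *cascade equilibrium* if there are deadlines $\tau_i\ge1$ such that, on path, an unsuccessful agent $i$ draws in periods $1,\dots,\tau_i$ and waits afterwards, unless somebody has drawn past her own deadline. In that case everybody draws forever. An agent is *last* if her deadline is maximal.

A reasonable cascade equilibrium is a weak perfect Bayesian equilibrium, so it is a cascade equilibrium in Narayanan's sense.

It is convenient to measure losses relative to knowing the state. Let $a_s$ indicate that $i$ draws $s$ periods after $h$, and let $\mathbb E^\theta$ denote expectation given the state. When $y_i(h)<\infty$, an unsuccessful agent minimizes
$$L_i(h)=y_i(h)\,\mathbb E^1\sum_{s\ge0}\delta^s(1-a_s)+\mathbb E^0\sum_{s\ge0}\delta^sa_s .\tag{3}$$
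For strategies that draw whenever she is certain, Bayes' rule turns this into
$$L_i(h)=\mathbb E^0\sum_{s\ge0}\delta^s\big[a_s+(1-a_s)\,y_i(h_s)\big].\tag{4}$$
Thus I can follow the paths on which every draw fails, charging $1$ for drawing and $y_i$ for waiting.

By (1), a finite $\Lambda_j$ is a supermartingale in state $0$ when $j$ follows her strategy. Agents randomize independently, so products of these processes are supermartingales too. In particular $y_i$ is a supermartingale in state $0$, whatever $i$ does.

Define
$$Z_i(T)=\frac{\ell_ib^T}{\varepsilon},\qquad x_i(T)=\pi Z_i(T-1).$$
The loss from stopping forever after $T$ known failures is $Z_i(T)$. So $x_i(T)=Z_i(T-1)-Z_i(T)$ is the value to $i$ of the $T$-th draw, in units of its cost.

Alone, the optimist would make $M=\tau^a(p_1)$ draws, where $M$ is the least $T$ with $Z_1(T)\le1/(1-\delta b)$. Hence
$$b^M=\Theta(\varepsilon),\qquad 1-o(1)<x_1(M)<1/b .\tag{5}$$

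## 3 Equilibrium exploration

### 3.1 Existence of cascade equilibria

After a deviation, the others might randomize and hide their results. The first step is to show that they cannot do so for long.

**Lemma 1.** *For $\delta$ near one there is $m=O(\log(1/\varepsilon))$ with the following property. If play from $h$ onward is a reasonable equilibrium and $y_i(h)<\infty$, then*
$$L_i(h)\le Z_i(T)+m\,y_i(h).$$

*Proof.* Let $m_0\ge2$ be the least integer with $b^{m_0-1}\le\varepsilon^3$. Let $i$ wait for $m_0$ periods. Afterwards let her draw forever if some agent drew in all of those periods, and wait forever otherwise.

In state $1$, the probability that no other agent has succeeded by $h$ is $\varepsilon Z_i(T)/y_i$. On the complementary event, $i$ waits for only $m_0$ periods. So the first term of (3) is at most $Z_i(T)+m_0y_i$.

An agent $k$ draws only if $y_k\ge\varepsilon$, since drawing loses at least $1$ and waiting forever loses $y_k/\varepsilon$. Put $c_k=\ell_kb^T\prod_{l\ne i,k}u_l(h)$, so that $c_k\le(\ell_k/\ell_i)y_i(h)$. If $k$ draws and $i$ waits for $m_0-1$ periods, reaching $h'$, then
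$$y_k(h')=c_k\,b^{m_0-1}\prod_{l\ne i,k}\frac{\Lambda_l(h')}{\Lambda_l(h)} .$$
The product has expectation at most one in state $0$. By Markov's inequality, $k$ draws in all $m_0$ periods with probability at most $c_k\varepsilon^2$. The second term of (3) is therefore at most $\varepsilon\sum_{k\ne i}c_k$, which is at most $y_i$ for $\delta$ near one. Take $m=m_0+1$. ∎

**Proposition 1.** *For $\delta$ near one, every reasonable cascade equilibrium has total $\tau=\sum_i\tau_i\in\{M,M+1\}$, and every last agent $j$ satisfies*
$$1-o(1)\le x_j(\tau)\le\frac1S+o(1).$$

*Proof.* Let $t=\max_i\tau_i$ and follow the path on which all draws fail. From period $t+2$ on, agent $1$ has loss $Z_1(\tau)$. She could instead draw once and then wait forever unless she succeeds. So $Z_1(\tau)\le1+\delta bZ_1(\tau)$, which gives $\tau\ge M$. Consequently $Z_j(\tau)=O(1)$ and $b^t\le b^{\tau/n}=O(\varepsilon^{1/n})$.

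At every history considered below, $j$ has drawn at least $t-1$ times and $\Lambda_k\le1$ for all $k\ne j$. By (2), $m\,y_j=o(1)$ at each of them.

*The last draw.* In period $t$, the loss of $j$ is at least $1+\delta^2Z_j(\tau)$. If she waits instead, the total becomes $\tau-1$. By Lemma 1 she then loses at most $Z_j(\tau-1)+o(1)$. Hence $x_j(\tau)\ge1-o(1)$. Since $x_1(M+2)<b$ by (5), it follows that $\tau\le M+1$.

*The bluff.* In period $t+1$, the loss of $j$ is at least $\delta Z_j(\tau)$. Suppose she draws instead. By (1), $u_j$ becomes infinite, so all the others draw in period $t+2$. Let her wait in that period. The total is then $\tau+n$, and by Lemma 1 the deviation loses at most $1+b^nZ_j(\tau)+o(1)$. Hence
$$S\,x_j(\tau)=(1-b^n)Z_j(\tau)\le1+o(1).\qquad∎$$

The next result shows that both ends of this interval are exact.

**Proposition 2.** *Fix $\eta>0$ and let $\delta$ be near enough to one. Suppose that $x_1(M)\le1/b-\eta$ and that some agent $e$ satisfies*
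$$1\le x_e(M)\le\frac1S-\eta .$$
*Then there is a reasonable cascade equilibrium with $\tau_i=\lfloor M/2n\rfloor$ for all $i\ne e$ and $\sum_i\tau_i=M$. In particular, $e$ is the only last agent.*

The proof is in Appendix A. Everybody first explores until waiting has become nearly costless, and then $e$ finishes alone. An agent who shirks in the first stage must take over almost all of $e$'s work.

Two parts of the construction use randomization off the path. A pessimist cannot be made to finish the work, so she must hand it back to $e$, who is tempted to start early. Also, an agent more optimistic than $e$ may want to bluff near the end, after an earlier deviation.

Together the propositions say how often cascades exist. Let $\pi_n$ be the value of $\pi$ at which $S=1$. Thus $\pi_2\approx0.382$, $\pi_3\approx0.456$, and $\pi_n$ increases to $1/2$.

**Corollary 1.**

1. *If $\pi<\pi_n$, then for all $\delta$ near one there is no reasonable cascade equilibrium at any prior profile in the compact set.*
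2. *If $\pi\ge\pi_n$, fix the priors and put $g=\log(1/b)$, $w=\log(1/S)$ and $d_j=\log(\ell_1/\ell_j)$. The set of values of $s=\log(1/(1-\delta))$ at which a reasonable cascade equilibrium exists has asymptotic density*
$$\frac1g\,\Big|\,[0,g]\cap\bigcup_{j=1}^n[d_j,d_j+w]\,\Big| .$$
*With a common prior, this density is $\log S/\log(1-\pi)$, which is less than one.*

*Proof.* If $S>1$, the interval in Proposition 1 is eventually empty.

For the second part, put $\xi=\log x_1(M)$. By (5), $-o(1)<\xi<g$, and by definition $\xi\equiv s+\log(\pi\ell_1)$ modulo $g$. So $\xi$ is asymptotically uniform on $[0,g]$ as $s$ grows.

Discard small neighbourhoods of $0$, $g$ and the points $d_j$ and $d_j+w$. For the remaining $\xi$ and large $s$, Proposition 1 excludes $\tau=M+1$. Since $\log x_j(M)=\xi-d_j$, the two propositions show that an equilibrium exists exactly when $\xi\in[d_j,d_j+w]$ for some $j$. Now shrink the neighbourhoods. Finally, $S>b$ gives $w<g$. ∎

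So with a common prior and $\pi>\pi_n$, cascades appear and disappear infinitely often as agents become patient. Disagreement can only raise the density, because it supplies more candidates for the role of last agent.

The sufficient condition in Narayanan's Proposition 1, as printed, holds for all $\delta$ near one, since its right side is then negative. Corollary 1 shows that its conclusion cannot be obtained with reasonable beliefs for all such $\delta$, for any value of $\pi$.

### 3.2 Properties of cascade equilibria

The characterization also identifies who can stop last. It need not be the optimist.

**Example 1.** Let $n=2$ and $\pi=1/2$, so that $1/S=4/3$ and $1/b=2$. Let $\ell_1=\tfrac32\ell_2$. For $\delta$ near one, and $x_1(M)$ bounded away from the endpoints below, Propositions 1 and 2 give:

| $x_1(M)$ | $x_2(M)$ | Reasonable cascade equilibria |
|---|---|---|
| $(1,\,4/3)$ | $(2/3,\,8/9)$ | exist, and $\tau_1>\tau_2$ in all of them |
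| $(4/3,\,3/2)$ | $(8/9,\,1)$ | do not exist |
| $(3/2,\,2)$ | $(1,\,4/3)$ | exist, and $\tau_1<\tau_2$ in all of them |

Each conclusion survives small changes in the two priors.

The last row contradicts Narayanan's Proposition 3, which states that the optimist is always last. His proof gives her single-agent incentives after she has stopped. In fact she is waiting for the other agent's results, and these make her own draws worth little. In the last row she cannot be last, because she would bluff.

His Proposition 4 states that $\tau_1$ increases with $p_1$. Start from $(x_1(M),x_2(M))=(1.2,\,0.8)$ and multiply both agents' odds by $3/2$. This leaves $M$ unchanged and gives $(1.8,\,1.2)$. Before the change, every reasonable cascade equilibrium has $\tau_1>M/2$. After it, every one has $\tau_1<M/2$.

### 3.3 Comparison to single-agent setting

Narayanan bounds each deadline by the single-agent deadline under a common prior, and bounds the optimist's deadline in general. For patient agents with reasonable beliefs, essentially the same bound applies to the sum of all deadlines.

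**Corollary 2.** *For $\delta$ near one, every reasonable cascade equilibrium satisfies*
$$\tau^a(p_1)\le\sum_i\tau_i\le\tau^a(p_1)+1 .$$
*In state $1$, the probability that nobody ever succeeds is $\Theta(1-\delta)$.*

*Proof.* The first claim is part of Proposition 1. The probability is $b^\tau$, so the second follows from (5). ∎

In Narayanan's common-prior profile, each agent makes $\tau^a$ draws and this probability is $\Theta((1-\delta)^n)$. With reasonable beliefs the exponent stays at one, whatever the size of the group.

## 4 Discussion

**Equilibria close to cascades**: Proposition 1 concerns exact cascades. It does not exclude equilibria that follow a cascade with probability near one. A small probability of bluffing can be enough to stop the others from being convinced, and Appendix A allows for this off the path.

**Short periods**: I hold $\pi$ fixed as $\delta\to1$. When $\pi$ and $1-\delta$ vanish together, the term $m\,y_i$ in Lemma 1 need not be small, so the delay in learning other agents' results matters. The results here do not cover that limit.

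## References

Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica* 56, 383–396.

Bolton, P. and Harris, C. (1999). Strategic experimentation. *Econometrica* 67, 349–374.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3, 170–174.

Heidhues, P., Rady, S. and Strack, P. (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory* 159, 531–551.

Keller, G., Rady, S. and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica* 73, 39–68.

Narayanan, A. (2022). Social learning via actions in bandit environments. arXiv:2205.06107.

Renault, J., Solan, E. and Vieille, N. (2025). Strategic experimentation with private payoffs. arXiv:2512.06180. Revised in 2026 as *Strategic experimentation with privately observed payoffs*.

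Rosenberg, D., Solan, E. and Vieille, N. (2007). Social learning in one-arm bandit problems. *Econometrica* 75, 1591–1611.

## Appendix A: Proof of Proposition 2

I prescribe play at some histories and fill in the rest by a fixed point. I then check that no one-shot deviation from the prescription is profitable, which suffices because payoffs are bounded and discounted.

The hypotheses imply $S<1$. Hence $b+b^2<1$, which gives $b^2<\pi$ and $1/\pi<3$. For every $i$,
$$\pi Z_i(M)\le1-b\eta,\qquad Z_i(M+2)\le b^2/\pi<1,\qquad (1-b^n)Z_e(M)\le1-S\eta .\tag{6}$$
In particular, $Z_i(M)\le1/\pi<3$ and $Z_e(M)\le1/(1-b^2)<2$. Also $Z_e(M)\ge b/\pi$, so every $Z_i(M)$ is bounded away from zero.

Choose a constant $D\ge2n+4$ such that $Z_i(M-D)\ge4/\pi$ for all $i$. Set
$$t_0=\lfloor M/2n\rfloor,\qquad H=M-D,\qquad B=M-2n .$$
For $\delta$ near one, $nt_0\le M/2<H$ and $H+3<B$.

### A.1 The script

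A history is *clean* if nobody drew in the last period. A *bluff* is a draw by an agent who also drew in the previous period and is now prescribed to wait for sure. The script has three phases.

1. **Opening.** In periods $1,\dots,t_0$ everybody draws. One agent $d$ is the *debtor*, initially $e$. Whenever exactly one agent waits, she becomes the debtor. If two or more wait in the same period, the script is suspended. After period $t_0$, play enters the main phase if $d=e$, and the penalty phase otherwise.
2. **Penalty.** While $T<H$, agent $d$ draws and the others wait. At $T=H$, agent $d$ draws with probability $1-\beta$, agent $e$ draws with probability $\alpha$, and the others wait. The numbers $\alpha,\beta\in(0,1/2)$ are chosen in A.3. The main phase begins as soon as $T>H$ or somebody other than $d$ draws.
3. **Main.** Agent $e$ draws if $T<M$ and waits otherwise. Everybody else waits.

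Two rules override these transitions.

(a) A bluff suspends the script. Suppose there was a single bluffer, then zero or more periods in which everybody drew, and then a period in which only she waited. Call that period her *confession*. If $T<B$ after it, the main phase resumes.

(b) A history with $T\ge B$ is scripted exactly when it is clean, or follows a scripted history at which everybody obeyed. It then belongs to the main phase.

All remaining histories are *free*. The path of the script is the cascade in Proposition 2.

### A.2 Completing the script

I claim that probabilities can be chosen at the free histories so that no one-shot deviation there is profitable.

The set of such choices is a countable product of intervals, so it is compact and convex. Each $u_j(h)\in[1,\infty]$ is continuous on this set. Indeed, the history determines whether $u_j=1$ or $u_j\ge1/b$. In the first case, the update (1) does not depend on $q_j$. In the second, it is continuous into $[1,\infty]$.

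By discounting, each one-shot gain, measured in the original payoffs, is also continuous. So the product of the one-shot best replies has a closed graph and nonempty convex values. Such a correspondence from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg, 1952). Fix one.

After a bluff, the other agents are certain that the bluffer has succeeded and will always draw. Every history they then expect to reach is free, so they draw with probability one for as long as she does. In particular, on-path play after a success is as in Definition 1.

### A.3 Losses along the script

Call a sequence of histories *low* if $\log(1/\varepsilon)\max_iy_i\to0$. I claim that
$$y_i=O(b^{t_0})=O(\varepsilon^{1/2n})\tag{7}$$
at scripted histories after the opening, except possibly for the debtor in period $t_0+1$. The same bound holds after a deviation from such a history that is not a bluff, and after a confession.

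Call a draw *known to $i$* if it is her own or the agent who made it has since waited. At the histories in question, (1) and (2) give $y_i\le2\ell_ib^k$, where $k$ is the number of draws known to $i$. The factor $2$ covers $d$'s randomization at $T=H$. It remains to see that $k\ge t_0$.

- Let $i\ne d$. In each opening period, either $i$ drew, or she alone waited. In the second case $d$ drew in that period and waited later.
- Let $i=d$. After period $t_0+1$, at the histories in question, every other agent has waited since the opening. So all opening draws are known to $d$.
- If the script resumed at a clean history under (b), at least $B$ draws are known to everybody.

This proves (7). Over $O(M)$ periods, both the waiting costs in (7) and the effect of discounting are therefore $o(1)$.

*Main phase.* Define
$$G_i(T)=Z_i(\max\{T,M\})+\mathbf 1_{\{i=e\}}\max\{M-T,0\}.$$
By (4) and (7), the scripted loss of $i$ is $G_i(T)+o(1)$. By (6),
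$$G_i(T)-G_i(T+1)\le1-b\eta\qquad\text{if }i\ne e\text{ or }T\ge M.\tag{8}$$

For $T\le M$, the loss of $e$ is exactly $V(T)$, where $V(M)=Z_e(M)$ and $V(T)=1+\delta V(T+1)$. For $T<M$ we have $Z_e(T)\ge1/\pi$, and so $1+\delta bZ_e(T)\le Z_e(T)$. Backward induction gives $V(T)\le Z_e(T)$.

If $e$ waits at $T<M$, she loses $y_e+\delta V(T)$. This is at least $V(T)$, because $y_e\ge\varepsilon Z_e(T)$. So her prescribed draws in the main phase are optimal.

*The choice of $\beta$.* At $T=H$ in the penalty phase, $e$ loses $\beta V(H)+(1-\beta)V(H+1)$ by drawing. Let $W$ be the value of this expression at a clean history with $T=H$. By waiting she loses $y_e+\delta[\beta W+(1-\beta)V(H+1)]$. She is indifferent when
$$\beta\,\big(V(H)-\delta W\big)=y_e-(1-\beta)\,\varepsilon V(H+1).\tag{9}$$
The right side is positive and $o(1)$, and $V(H)-V(H+1)\to1$.

At a clean history, $W$ depends on $\beta$. The left side of (9) is $0$ at $\beta=0$ and tends to $1/4$ at $\beta=1/2$. So there is a root in $(0,1/2)$, which I use at all such histories. This fixes $W$, with $V(H)-\delta W\ge1/2-o(1)$. At the other histories with $T=H$, equation (9) then also has a root in $(0,1/2)$. All these roots are $o(1)$.

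*The choice of $\alpha$.* At $T=H$ we have $y_d=\varepsilon Z_d(H)$. The losses of $d$ in the ensuing main phase depend only on who draws now, and each is $Z_d(M)+o(1)$. So her loss from drawing is a number $K=1+Z_d(M)+o(1)<4$ that does not depend on the earlier history. Her loss from waiting is
$$\varepsilon Z_d(H)+\delta\big[\alpha\,(Z_d(M)+o(1))+(1-\alpha)K\big].$$
Both losses are continuous in $\alpha$. At $\alpha=0$, waiting loses more by $\varepsilon(Z_d(H)-K)>0$. At $\alpha=1/2$, it loses less by $1/2+o(1)$. Choose $\alpha\in(0,1/2)$ to make her indifferent.

*Penalty phase.* The loss of $d$ is exactly $K(T)$, where $K(H)=K$ and $K(T)=1+\delta K(T+1)$. Since $1/b\ge1+\pi$, the choice of $D$ gives
$$K(T)\le H-T+4\le Z_d(T).$$
As for $e$ above, it follows that her prescribed draws are optimal. The loss of $e$ in this phase is $G_e(H+1)+o(1)$. Any other agent $i$ loses $Z_i(M)+o(1)$.

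### A.4 Histories with $T\ge B$

**Lemma 2.** *For $\delta$ near one, the script is optimal at scripted histories with $T\ge B$. Along any low sequence of histories with $T\ge B$, we have $L_i=G_i(T)+o(1)$ for every $i$.*

*Proof.* First let $T\ge M+2$. Scripted histories are then clean, and obeying loses $Z_i(T)<1$. Drawing loses at least $1$, so obeying is optimal. Play from any history with such a total is therefore an equilibrium. At low histories, Lemma 1 and (6) give $L_i<1$. So everybody waits, the next history is clean, and $L_i=Z_i(T)+o(1)$.

Now use downward induction over the $2n+2$ totals from $M+1$ to $B$. Assume both claims for larger totals. Play from those totals is then an equilibrium, and Lemma 1 applies to it.

*Scripted histories.* The losses, and the optimality of $e$'s prescribed draws, were established in A.3. Suppose an agent $i$ who should wait makes a draw that is not a bluff. The next history is low, and its total is larger by one than if she had obeyed. By induction and (8), she loses at least $b\eta-o(1)$ more.

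The only possible bluff is by $e$ at $T=M$. If she confesses after one draw, she reaches a low history with total $M+n$ and loses $1+b^nZ_e(M)+o(1)$. If she draws at least twice, she loses at least $1+\delta$. By (6), both exceed her scripted loss $Z_e(M)$.

*Free low histories.* Pass to a subsequence along which each $q_i$ converges to some $q_i^*$. If nobody draws, the next history is clean and has losses $G_i(T)+o(1)$. If some agents draw and all of them have $q_j^*>0$, the next history is low, since a draw by $j$ multiplies the others' odds by at most $1/q_j$. The induction hypothesis then applies.

Fix an action of $i$, and consider the event that some $j\ne i$ with $q_j^*=0$ draws. Its probability vanishes. By Lemma 1 and the supermartingale property of $y_i$, it contributes at most $o(1)+m\,y_i=o(1)$ to her loss.

Suppose $q_i^*>0$, and either $i\ne e$ or $T\ge M$. Let $A$ be the number of other agents who draw. Drawing loses $1+\mathbb E^0G_i(T+A+1)+o(1)$, and waiting loses $\mathbb E^0G_i(T+A)+o(1)$. By (8), waiting is strictly better. This contradicts optimality at a free history.

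So only $e$ can have a positive limit probability, and only if $T<M$. In that case $G_i(T+1)=G_i(T)$ for $i\ne e$, and $1+G_e(T+1)=G_e(T)$. Thus, in all cases, any action of $i$ with positive limit probability loses $G_i(T)+o(1)$. Such an action is optimal, so $L_i=G_i(T)+o(1)$. ∎

### A.5 Histories with $T<B$

After the opening, prescribed draws and the randomizations at $T=H$ were checked in A.3. It remains to check prescribed waiting, and the opening itself.

*An agent $i\ne e$ who should wait.* Obeying loses $Z_i(M)+o(1)$. A draw that is not a bluff leads to a total of at most $M$, either in the main phase or at a low history covered by Lemma 2. It therefore loses $1+Z_i(M)+o(1)$.

Now suppose she bluffs and makes $r$ draws before confessing. If $r\ge3$, including $r=\infty$, she loses at least $3-o(1)$, which exceeds $1/\pi$. If $r\le2$, the total after her confession is at most $T+2n+1\le M$. By A.3 or Lemma 2, she then loses $r+Z_i(M)+o(1)$. No such deviation is profitable.

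*Agent $e$ in the penalty phase, with $T<H$.* Obeying loses $G_e(H+1)+o(1)$, which is less than $D+2$. A draw that is not a bluff starts the main phase at total $T+2\le H+1$. It therefore loses at least $1+G_e(H+1)-o(1)$.

She can bluff only in period $t_0+1$, when $T\le M/2$. If she makes more than $D+2$ draws before confessing, she loses more than by obeying. Otherwise the main phase begins at a total of at most $M/2+O(1)$, and her loss tends to infinity.

*The opening.* Suppose $r$ opening periods remain, including the current one. An agent who is not the debtor loses $r+O(1)$ by obeying. By waiting she becomes the debtor, and loses at least $r-1+(H-M/2)-o(1)$. Since $H-M/2\to\infty$, she obeys.

Finally, consider the debtor $d$. Write $J=V$ if $d=e$ and $J=K$ otherwise. Let $T^*$ be the total at the end of the opening if everybody obeys from now on. By waiting once, she lowers it to $T^*-1$. Since $J(T^*-1)-J(T^*)=1-\varepsilon J(T^*)$, her loss changes by
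$$y_d-1+\delta^r\big(1-\varepsilon J(T^*)\big)=y_d-O(\varepsilon M).$$
This is positive, because $y_d\ge\ell_db^{M/2}=\Theta(\sqrt\varepsilon)$ and $M=O(\log(1/\varepsilon))$.

No one-shot deviation is profitable at any history. The completed script is therefore a reasonable cascade equilibrium with the stated deadlines. ∎
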